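# HOW MANY EXAMPLES DOES A WELL-CONDITIONED THRESHOLD NET NEED ON NOISY INPUTS?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Baum and Haussler showed that a threshold net with $N$ units and $W$ weights generalizes to accuracy $\epsilon$ once it fits on the order of $\frac W\epsilon\ln\frac N\epsilon$ random examples. They suggested that the logarithm may be unnecessary for the distributions and nets met in practice. We determine what becomes of it under two conditions. First, the inputs have exponential tails and contain independent Gaussian noise of fixed relative size. Second, the least singular value of the normalized first-layer weight matrix is bounded below, which requires at least as many inputs as first-layer units. Under these conditions, for fully connected nets with one hidden layer,

$$O\Big(\frac W\epsilon\ln\ln\frac N\epsilon+\frac N\epsilon\ln^2\frac N\epsilon\Big)$$

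examples suffice. With high probability, every such net that misclassifies at most a fraction $\epsilon/2$ of them has error at most $\epsilon$. The labels, thresholds and output weights are arbitrary, and no margin is assumed. The bound extends to any fixed depth if each hidden unit feeds just one unit. Conversely, for one hidden layer, small $\epsilon$ and sufficiently many inputs, the double logarithm is necessary, even for standard Gaussian inputs.

## INTRODUCTION

Widrow's rule of thumb asks for about $W/\epsilon$ examples to train a net with $W$ weights to error $\epsilon$ [wid87]. Baum and Haussler [bh89] justified it for threshold nets up to a factor $\ln(N/\epsilon)$. Their theorem applies to every net that loads the sample, however it was found. They conjectured that the extra factor is not needed for practical distributions and architectures.

In the worst case the factor $\ln N$ is needed. This was shown by Maass [maa94] for two or more hidden layers and by Sakurai [sak93] for one. The factor $\ln(1/\epsilon)$ can be avoided by taking a vote among several trained nets [han16], but that gives no guarantee for an individual net. The conjecture is therefore a question about which natural conditions make the worst case go away.

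We consider two conditions. One is that the inputs contain Gaussian noise of relative size $\sigma$, added to an otherwise arbitrary signal with exponential tails. The other is that the matrix of normalized first-layer weight vectors has least singular value at least $\tau$. This can be checked after training. For large $n$, it holds with $\tau=1/4$ for most choices of $n/2$ directions in $\Re^n$. It excludes the pairs of parallel planes used in the slicing construction of [b88].

For nets with one hidden layer, we show that these conditions replace $\ln(N/\epsilon)$ by

$$\ln\ln\frac N\epsilon+\ln\frac1{\sigma\tau}.$$

There is an additive term, which is of lower order when the number of inputs $n$ is at least $\ln^2(N/\epsilon)$. The result also holds with $d$ hidden layers, at the price of a factor $8^d$ in front of the double logarithm, provided each hidden unit feeds only one unit.

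We then show that the double logarithm cannot be removed. For Gaussian inputs, small $\epsilon$, and one hidden layer of at most $n/2$ units, with $n\ge4$, a guarantee for all nets that load the sample requires $\Omega(\frac W\epsilon\ln\ln\frac N\epsilon)$ examples. For large $N$, every learning algorithm requires $\Omega(\frac W\epsilon\ln\ln N)$, even if the target has orthonormal hidden weights. So in this setting the conjecture of [bh89] is correct up to a double logarithm, and that factor is exact.

The closest earlier results concern a single unit. For half spaces through the origin, $O(n/\epsilon)$ correctly labeled examples suffice under uniform and isotropic log-concave distributions [lon03], [bl13]. Montanari, Zhong and Zhou [mzz24] found that in high dimension a half space of small Gaussian measure $p$ can miss on the order of $\frac np\ln\ln\frac1p$ random points. This is the one-unit form of our second lower bound. For intersections of $k$ half spaces, Nazarov's $O(\sqrt{\ln k})$ bound on Gaussian surface area (see [kos08]) shows that coarse weights determine the function approximately. That route is closed for a general output unit, since a majority of $k$ orthogonal half spaces has surface area of order $\sqrt k$.

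Our proof replaces a net by a random *sketch*. The sketch keeps most first-layer weights to very few bits, keeps a small random fraction of the units exactly, and declines to answer when it is unsure. Sampling the terms of a vote comes from [sfbl98]. Compression and random rounding of weights appear in [agnz18] and [gkl20], and restricting attention to hypotheses near a good one appears in [bll09]. The first three of these works assume a margin on the data. Our main task is to show, without one, that the sketch seldom declines. For this we use a relative form of Erdős's Littlewood-Offord argument [erd45]. It is related to Peres's theorem on the noise stability of threshold functions [per04] and to the local tail bounds of [dl08] and [kk19].

## DEFINITIONS

We write $|\cdot|$ for Euclidean length, and $C,c$ for positive absolute constants whose values may change from line to line. Examples $(x,y)\in\Re^n\times\{-1,+1\}$ are drawn independently from a distribution $D$. The *error* of a function $f$ is $P(f(x)\ne y)$. Its *training error* is the fraction of the sample that it misclassifies. For a class $G$ of functions, $\Delta_G(m)$ is the largest number of distinct restrictions of $G$ to $m$ points.[1]

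Let $0<\sigma\le1$. We call $D$ *$\sigma$-noisy* if

1. $x$ is distributed as $s+\sigma g$, where $g$ is a standard Gaussian vector independent of $s$, and
2. $P(|v\cdot x|>t)\le2e^{-t}$ for all unit vectors $v$ and all $t\ge0$.

The second condition fixes the origin and the unit of length, which the thresholds can absorb. Nothing is assumed about the labels. Standard Gaussian inputs are $1$-noisy.

A *tree architecture* has $k$ *first-layer units*, each connected to all $n$ inputs, and one or more *upper units*, which receive inputs only from other units, called their *children*. Every unit except the output is the child of exactly one unit. First-layer units have *height* $0$, and an upper unit has height one more than its highest child. The height of the output is the number $d$ of hidden layers. The case $d=1$ is the fully connected net with one hidden layer. We let $N$ count the units and $W$ the weights and thresholds. Thus $N\le dk+1$ and $nk\le W\le3nN$.

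First-layer unit $i$ outputs the sign of $z_i=w_i\cdot x-t_i$, where $|w_i|=1$. An upper unit whose children output $h_i=\pm1$ outputs the sign of

$$S=\sum_ia_ih_i-\theta .$$

We number its children so that $|a_1|\ge|a_2|\ge\cdots$. By moving $\theta$ slightly we may assume that $S\neq0$ for all values of the $h_i$.

Let $0<\tau\le1$. A net is *$\tau$-conditioned* if $|\sum_ic_iw_i|\ge\tau|c|$ for all $c\in\Re^k$. This forces $k\le n$.

## SAMPLE SIZES SUFFICIENT FOR VALID GENERALIZATION

Fix a tree architecture, the numbers $\sigma$ and $\tau$, and $0<\epsilon\le1/8$. Put

$$L=\lceil C_0\ln(N/\epsilon)\rceil,\qquad \gamma=\sigma\tau^3L^{-4\cdot8^d},\qquad Q=W\ln(1/\gamma)+NL^2 .$$

A probability is *negligible* if it is at most $C(NL)^Ce^{-cL}$, with constants that do not depend on $C_0$. We take the absolute constant $C_0$ so large that every negligible probability below is at most $\epsilon/1000$, and that $L$ exceeds the absolute constants met in the proofs.

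Let $T$ be an invertible $n\times n$ matrix, to be chosen later, and put $u=Tx$. Given a net, write $w_i\cdot x=\omega_i\cdot u$. The *head* of $\omega_i$ consists of its $L$ coordinates of largest absolute value, or of all its coordinates if $n\le L$. The *tail* is the vector left when the head is set to zero. Let $\lambda_i$ be the length of the tail, and put $b_i=\gamma L^2\lambda_i$.

The *sketch* of the net is built from two independent random choices.

* Each tail is rounded to a vector $(\gamma\lambda_i/\sqrt n)\,q_i$ with $q_i\in\mathbb Z^n$. The coordinates are rounded up or down independently and without bias, and $q_i=0$ if $\lambda_i=0$. Let $\tilde z_i$ be the value of $z_i$ computed with the rounded tail.
* Each hidden unit is *sampled* independently with probability $1/L$. The sampled units and all units below them are also evaluated exactly.

Every unit now makes a *report* in $\{-1,0,+1\}$. A first-layer unit reports the sign of $\tilde z_i$ if $|\tilde z_i|\ge2b_i$, and reports $0$ otherwise. For an upper unit, let $\hat h_i$ be the reports of its children, and let $U$ be the set of children that report $0$. For $j$ from $0$ to the number of children, put

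$$\hat S_j=\sum_{i\notin U}a_i\hat h_i+L\sum_{\substack{i\in U,\ i>j\\ i\text{ sampled}}}a_ih_i-\theta,\qquad E_j=\sum_{i\in U,\ i\le j}|a_i|+L^2\Big(\sum_{i\in U,\ i>j}a_i^2\Big)^{1/2}.$$

The unit reports the sign of $\hat S_j$ for the least $j$ with $|\hat S_j|>E_j$, and reports $0$ if there is no such $j$. The value of the sketch is the report of the output unit if $|u|\le L\sqrt n$, and is $0$ otherwise.

We first count sketches.

**Theorem 1:** Fix $T$. Let $G$ be the class of functions computed by sketches of nets in the architecture in which at most $10dk/L$ first-layer units are evaluated exactly. If $m=\rho Q/\epsilon$ with $\rho\ge3$, then $\ln\Delta_G(2m)\le CQ\ln\rho$.

*Proof:* We use Warren's bound in the form given in [gj95]: $s\ge r$ polynomials of degree at most $2$ in $r$ real variables take at most $(16es/r)^r$ sign patterns, zeros included. Fix $2m$ points, and count unit by unit as in Theorem 1 of [bh89].

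Since $|q_i|\le2\sqrt n/\gamma$, a comparison of volumes gives at most $(C/\gamma)^n$ choices for $q_i$. There are at most $n^L$ choices for the position of the head. Given these, $\tilde z_i$ and $\tilde z_i\pm2b_i$ are linear in at most $L+2$ real parameters, namely the head, $\lambda_i$ and $t_i$. So unit $i$ has at most $(Cm)^{L+2}$ patterns of reports.

There are at most $2^N$ sampled sets. Each exactly evaluated first-layer unit has at most $(2em/(n+1))^{n+1}$ patterns of outputs.

Consider an upper unit with $r$ children whose patterns have been fixed. There are at most $r!\,2^r$ choices for the order and signs of its weights. Its reports, and its exact outputs if they are needed, are then determined by the signs of $O(mr)$ polynomials of degree at most $2$ in $(a,\theta)$. This gives at most $(Cm)^{r+1}$ patterns. Altogether

$$\ln\Delta_G(2m)\le C\Big(W\ln\frac1\gamma+NL\ln m+\frac{dW}L\ln\frac mn\Big).$$

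Now $\ln(m/n)\le\ln\rho+CL+\ln\ln(1/\gamma)$ and $d\le\ln\ln(1/\gamma)$. Also

$$NL\ln n\le NL^2+N\ln^2n\le NL^2+CdW,\qquad NL\ln\ln\tfrac1\gamma\le NL^2+CW\ln\tfrac1\gamma .$$

Each of the three terms is therefore at most $CQ\ln\rho$. $\square$

Next we describe the inputs on which the sketch may decline. Let $B$ be a set of children of an upper unit. The unit is *safe against $B$* if there is a $j$ such that, however the values $h_i$ with $i\in B$ and $i\le j$ are reset, $S$ keeps its sign and

$$|S|>2L^2\Big(\sum_{i\in B,\ i>j}a_i^2\Big)^{1/2}.$$

A unit that is safe against $B$ is safe against every subset of $B$. At an input $x$, a first-layer unit is *marked* if $|z_i|<3b_i$. An upper unit is *marked* if it is not safe against the set of its marked children. Marks do not depend on the random choices in the sketch.

**Theorem 2:** Fix a net $f$ and an input $x$ with $|Tx|\le L\sqrt n$. Except with negligible probability, the value of the sketch at $x$ is $f(x)$ or $0$, and it is $f(x)$ if the output unit is unmarked.

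*Proof:* By Hoeffding's inequality, $|\tilde z_i-z_i|\le b_i$ except with probability $2e^{-2L^2}$. At an upper unit, the set $U$ is independent of which of its children are sampled. Let $\xi_i$ indicate that child $i$ is sampled. Hoeffding's inequality again gives, for each $j$,

$$\Big|\sum_{i\in U,\ i>j}(L\xi_i-1)a_ih_i\Big|\le L^2\Big(\sum_{i\in U,\ i>j}a_i^2\Big)^{1/2}\tag{1}$$

except with probability $2e^{-2L^2}$. There are at most $3N$ of these inequalities. Assume that they all hold.

We show by induction that every unit reports its true output or $0$, and that unmarked units do not report $0$. This is immediate for the first layer. At an upper unit, put $S_j=S-\sum_{i\in U,\,i\le j}a_ih_i$. By the induction hypothesis, $|\hat S_j-S_j|$ is the left side of (1). Hence $|\hat S_j-S|\le E_j$, and a nonzero report is correct.

If the unit is unmarked, it is safe against $U$, since every member of $U$ is marked. So for some $j$, the quantity $|S_j|-\sum_{i\in U,\,i\le j}|a_i|$ exceeds twice the right side of (1). For this $j$ we have $|\hat S_j|>E_j$. $\square$

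For a random sign $h$, let $\pi(h)=\min\{P(h=1),P(h=-1)\}$. The next result says that if each child is marked much less often than it takes its rarer value, then the same is true of the parent. It holds whatever the weights are.

**Theorem 3:** Let $K\ge L$ be an integer. Suppose the children of an upper unit have random outputs $h_i$ and random marks, and that the pairs (output, mark) are independent. Suppose that $P(i\text{ is marked})\le K^{-22}\pi(h_i)$ for each $i$. If $h$ is the output of the unit, then

$$P(\text{the unit is not safe against its marked children})\le K^{-3}\pi(h)+Ce^{-cK}.$$

*Proof:* Put $\delta=K^{-22}$. Using auxiliary randomness, choose inside each of the events $\{h_i=1\}$ and $\{h_i=-1\}$ an event of probability $\delta\pi(h_i)$ that contains its marked part, and a larger event of probability $\pi(h_i)$. Mark $i$ on the two smaller events, and call $i$ *free* on the two larger ones. Extra marks can only make safety less likely.

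Condition on the set of free children and on the outputs of the others. The free $h_i$ are now independent fair signs. The marked set $B$ contains each free child with probability $\delta$, independently of everything else. Let $\pi'$ be the conditional value of $\pi(h)$. The average of $\pi'$ is at most $\pi(h)$, so it is enough to prove the conditional bound with $\pi'$. By symmetry assume that $\pi'=P(S<0)$.

Let $R=K^{18}$, and let $H$ consist of the first $R$ free children, or of all of them if there are fewer. If no other free children exist, put $\Gamma=0$. Otherwise let $a_*=\min_{i\in H}|a_i|$, let $v^2$ be the sum of $a_i^2$ over the other free children, and put

$$V^2=Ra_*^2+v^2,\qquad \Gamma^2=4K^{-13}V^2 .$$

If $a_*>0$, the expectation of $\exp(\sum_{B\setminus H}a_i^2/a_*^2)$ is at most $\exp(2\delta v^2/a_*^2)$. So, except with probability $e^{-K}$,

$$\sum_{i\in B\setminus H}a_i^2\le2\delta v^2+Ka_*^2\le K^{-17}V^2 .$$

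With the same exception, in all cases, $2L^2(\sum_{B\setminus H}a_i^2)^{1/2}\le\Gamma$.

Suppose this holds and the unit is not safe. Apply the definition of safety with $j$ the last index in $H$. If $B\cap H$ is empty, then $|S|\le\Gamma$. If $B\cap H=I\ne\emptyset$, then some resetting of the $h_i$ with $i\in I$ gives $S\le\Gamma$. For fixed $I$, the existence of such a resetting is independent of $B$ and has probability at most $2^{|I|}P(S\le\Gamma)$. Since $\sum_{I\neq\emptyset}(2\delta)^{|I|}\le(1+2\delta)^R-1\le4K^{-4}$,

$$P(\text{not safe})\le e^{-K}+2P(|S|\le\Gamma)+4K^{-4}\pi' .$$

It remains to prove that

$$P(|S|\le\Gamma)\le CK^{-5}P(S<0)+Ce^{-cK}.\tag{2}$$

This is trivial if $\Gamma=0$, because $S\ne0$. Otherwise the numbers $\min(a_i^2,a_*^2)$, for free $i$, sum to $V^2$, and each is at most $\Gamma^2$. Collecting them greedily into groups with sums between $4\Gamma^2$ and $5\Gamma^2$ gives at least $K^{12}$ disjoint groups.

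For each group, $X=\sum a_ih_i$ is symmetric, with $EX^2\ge4\Gamma^2$ and $EX^4\le3(EX^2)^2$. The Paley-Zygmund inequality gives $P(|X|>\Gamma)\ge3/16$. Hence, except with probability $e^{-cK}$, at least $J=K^{11}$ groups have $|X|>\Gamma$. Condition on all the magnitudes $|X|$, take the first $J$ such groups, and condition on all $h_i$ outside them. Then $S$ is a function of the uniformly random set of those $J$ groups whose sums are positive. Removing one element from this set lowers $S$ by more than $2\Gamma$.

A uniformly random subset can be drawn by choosing a random maximal chain of subsets and taking its member of size $r$ with probability $p_r=\binom Jr2^{-J}$. On a given chain at most one size $r$ has $|S|\le\Gamma$, and all smaller sizes then have $S<0$. If $|r-J/2|>K^6$, then $p_r\le e^{-2K}$. Otherwise each of the $K^5$ ratios $p_{r-1}/p_r,\ p_{r-2}/p_{r-1},\dots$ is at least $1-CK^{-5}$, so $p_r\le CK^{-5}\sum_{r'<r}p_{r'}$. Averaging over the chain and over the conditioning gives (2). $\square$

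We now choose $T$. Given a $\tau$-conditioned net $f_0$, let the first $k$ rows of $T$ be its first-layer weight vectors, and let the other rows be an orthonormal basis of their orthogonal complement. We call this *the matrix of $f_0$*. Its rows are unit vectors and $\|T^{-1}\|\le1/\tau$, so every net has $\lambda_i\le1/\tau$. The value of $f_0$ depends only on the signs of $u_j-t_j^0$ for $j\le k$, where the $t_j^0$ are its first-layer thresholds.

A net close to $f_0$ must be nearly unaffected by changes of the input that preserve these signs. The next proof uses such changes to move each $z_i$ by an amount proportional to $\lambda_i$.

**Theorem 4:** Let $D$ be $\sigma$-noisy. Let $f_0$ and $f$ be $\tau$-conditioned nets in the architecture with $P(f(x)\ne f_0(x))\le4L\epsilon$, and let $T$ be the matrix of $f_0$. Then the output unit of $f$ is marked with probability at most $\epsilon/200$.

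*Proof:* Put $\alpha=\sigma\tau/2$, $\beta=\alpha/L$ and $\nu=\beta\tau$. Let $M$ be the pseudo-inverse of the $k\times n$ matrix whose rows are the weight vectors $w_i$ of $f$. Then $\|M\|\le1/\tau$, and $w_i\cdot M\zeta=\zeta_i$ for $\zeta\in\Re^k$. Since $(\alpha^2+L\beta^2+\nu^2)/\tau^2\le\sigma^2$, we can split the Gaussian noise and write

$$x=x_0+\beta T^{-1}(g_1+\dots+g_L)+\nu M\zeta,\qquad x_0=s'+\alpha T^{-1}g_0 .$$

Here $g_0,\dots,g_L\in\Re^n$ and $\zeta\in\Re^k$ are standard Gaussian vectors, independent of each other and of $s'$.

*Step 1: changes that $f_0$ does not see.* Call a coordinate $j\le k$ *frozen* if $|(Tx_0)_j-t^0_j|\le\alpha/10$. Coordinates $j>k$ are never frozen. Given $s'$, coordinates are frozen independently, each with probability at most $0.08$. For $1\le l\le L$, obtain $x^{(l)}$ from $x$ by negating the unfrozen coordinates of $g_l$. The pair $(x_0,x^{(l)})$ has the same distribution as $(x_0,x)$.

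Each coordinate of $T(x-x_0)$ is a centered Gaussian of variance at most $2\alpha^2/L$. So, except with negligible probability, the first $k$ coordinates of both $Tx$ and $Tx^{(l)}$ are within $\alpha/10$ of those of $Tx_0$. In that case $f_0(x)=f_0(x^{(l)})$, because the frozen coordinates agree and the others lie on the same side of their thresholds. Therefore

$$P\big(f(x)\ne f(x^{(l)})\big)\le9L\epsilon .\tag{3}$$

*Step 2: their effect on the units of $f$.* Passing from $x$ to $x^{(l)}$ replaces $z_i$ by $z_i-D_{il}$, where

$$D_{il}=2\beta\sum_{j\text{ unfrozen}}\omega_{ij}g_{lj}.$$

We claim that, except with negligible probability,

$$\max_l|D_{il}|\ge\beta\lambda_i\quad\text{for all }i.\tag{4}$$

We may assume $\lambda_i>0$, so that $n>L$. List the coordinates of $\omega_i$ in decreasing order of absolute value, and let $\omega_*$ be the $L$-th. Except with probability $\sum_{r\ge L}e^{-r/3}$, every initial segment of length $r\ge L$ is at least half unfrozen. The sequence $\min(\omega_{ij}^2,\omega_*^2)$ is a nonnegative combination of the indicators of such segments, and its sum is at least $\lambda_i^2$. Hence $\sum_{j\text{ unfrozen}}\omega_{ij}^2\ge\lambda_i^2/2$. Given such an $x_0$, the $D_{il}$ are $L$ independent centered Gaussians of variance at least $2\beta^2\lambda_i^2$. They are all below $\beta\lambda_i$ in absolute value with probability at most $0.6^L$. This proves the claim.

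*Step 3: resampling near the thresholds.* Let $\mathcal C$ denote the data $s',g_0,\dots,g_L$. Given $\mathcal C$, the $D_{il}$ are constants, and the $z_i=\mu_i+\nu\zeta_i$ are independent Gaussians with known means $\mu_i$. Put

$$\eta_i=\beta\tau^2\lambda_i/L\le\min(\beta\lambda_i,\ \nu/L),$$

and call $(-\eta_i,\eta_i)$ the *window* of unit $i$. Let $\mathcal E$ consist of $\mathcal C$, the set of units whose $z_i$ lie in their windows, and the values of all other $z_i$. Given $\mathcal E$, the $z_i$ are still independent. Let $z^*$ be a conditionally independent copy of $z$ given $\mathcal E$. Write $F(z)$ for the output of $f$, which depends only on the signs of the $z_i$.

Suppose (4) holds. Assign each unit $i$ to an index $l$ with $|D_{il}|\ge\eta_i$. Pass from $z$ to $z^*$ in $L$ stages, replacing at stage $l$ the coordinates assigned to $l$. Given $\mathcal C$, every intermediate vector has the distribution of $z$.

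The vectors before and after stage $l$ have the same signs once $D_l=(D_{il})_i$ is subtracted from both. Indeed, a coordinate changes only within its window, and there the sign of $z_i-D_{il}$ is constant. So stage $l$ changes $F$ with conditional probability at most $2P(F(z)\ne F(z-D_l)\mid\mathcal C)$.

Let $\pi_{\mathcal E}$ denote $\pi$ computed conditionally on $\mathcal E$. Two independent copies of a sign $h$ differ with probability at least $\pi(h)$. Summing over the stages and using (3), we get

$$E\big[\pi_{\mathcal E}(F(z))\cdot\mathbf 1\{(4)\text{ holds}\}\big]\le18L^2\epsilon .\tag{5}$$

*Step 4: the marks.* If $|\mu_i|>\nu L$, then $z_i$ lies in its window only when $|\zeta_i|>L-1$. We discard the negligible event that some such $z_i$ lies in its window. This event is determined by $\mathcal E$. For the remaining units, the density of $z_i$ varies by a factor of at most $e^3$ across the window.

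Put $K_r=L^{8^{d-r}}$ for $0\le r\le d$, and condition on $\mathcal E$. When $\lambda_i>0$,

$$\frac{b_i}{\eta_i}=\frac{2\gamma L^4}{\sigma\tau^3}\le\frac2LK_0^{-3}.$$

Thus a first-layer unit outside its window is unmarked. A unit inside its window has $\pi_{\mathcal E}(h_i)\ge e^{-4}$, and it is marked with probability at most $3e^3b_i/\eta_i\le K_0^{-3}\pi_{\mathcal E}(h_i)$.

We claim that a unit of height $r$ with output $h$, whose subtree contains $N'$ units, is marked with conditional probability at most

$$K_r^{-3}\pi_{\mathcal E}(h)+N'Ce^{-cL},$$

where $C$ and $c$ are the constants of Theorem 3. We have just proved this for $r=0$. For $r\ge1$ the children have disjoint subtrees, so their pairs (output, mark) are independent. Remove from the mark of each child an event whose probability is at most the additive term in its bound. What remains has probability at most $K_{r-1}^{-3}\pi_{\mathcal E}(h_i)\le K_r^{-22}\pi_{\mathcal E}(h_i)$. Theorem 3 with $K=K_r$, together with a union bound over the removed events, proves the claim.

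At the output $K_d=L$. By (5), the output is marked with probability at most $18\epsilon/L$ plus a negligible amount. This is less than $\epsilon/200$. $\square$

We will use two known results. The first is Vapnik's theorem, stated for events.

**Theorem 5** [vap82], [bh89] (Theorem 3 and Corollary 4 of the latter):

(a) Let $\mathcal A$ be a class of events, and let $0<\kappa\le1$ and $0<\eta<1$. The probability that some member of $\mathcal A$ has probability greater than $\eta$, but frequency at most $(1-\kappa)\eta$ in $m$ independent trials, is at most $8\Delta_{\mathcal A}(2m)e^{-\kappa^2\eta m/4}$.

(b) Let $0<\eta\le1/2$ and $m\ge\frac{64W}\eta\ln\frac{64N}\eta$. For any distribution and any feedforward threshold architecture with $N$ units and $W$ weights, with probability at least $1-8e^{-\eta m/32}$, every net with training error at most $\eta/2$ has error at most $\eta$.

Combining these with Theorems 1, 2 and 4 gives our main result.

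**Theorem 6:** There is an absolute constant $C$ with the following property. Take a tree architecture with $d$ hidden layers, a $\sigma$-noisy distribution, $0<\tau\le1$, $0<\epsilon\le1/8$, and

$$m\ge\frac C\epsilon\left[W\Big(8^d\ln\ln\frac N\epsilon+\ln\frac1{\sigma\tau}\Big)+N\ln^2\frac N\epsilon\right]$$

random examples. With probability at least $1-16e^{-\epsilon m/80}$, every $\tau$-conditioned net with training error at most $\epsilon/2$ has error at most $\epsilon$.

*Proof:* The hypothesis gives $m=\rho Q/\epsilon$, where $\rho$ exceeds any absolute constant we wish. Let $F_0$ be the set of $\tau$-conditioned nets with error at most $2L\epsilon$. Except with probability $8e^{-\epsilon m/32}$, every $\tau$-conditioned net with training error at most $\epsilon/2$ is in $F_0$. This is trivial if $L\epsilon>1/2$, and otherwise follows from Theorem 5(b) with $\eta=L\epsilon$.

If $F_0$ is empty we are done. Otherwise fix $f_0\in F_0$ and let $T$ be its matrix. This choice depends on $D$ but not on the sample. Theorem 4 applies to every $f\in F_0$.

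The rows of $T$ are unit vectors, so the tail condition gives $E|u_j|^r\le r^r$ for integers $r\ge2$. By Minkowski's inequality, $E|u|^r\le(r\sqrt n)^r$. Taking $r=\lfloor L/e\rfloor$ shows that $P(|u|>L\sqrt n)$ is negligible.

Suppose that some $f\in F_0$ has training error at most $\epsilon/2$ and error greater than $\epsilon$. Let $\hat f$ be its random sketch. By Theorems 2 and 4, the following hold in expectation over the sketch.

* The fraction of training inputs with $\hat f=-f$ is at most $\epsilon/100$.
* The probability under $D$ that $\hat f\ne f$ is at most $\epsilon/100$.
* At most $dk/L$ first-layer units are evaluated exactly.

By Markov's inequality, some sketch exceeds none of these bounds by more than a factor of ten. It belongs to the class $G$ of Theorem 1. For this sketch the event $\{(x,y):\hat f(x)=-y\}$ has probability greater than $0.9\epsilon$ and sample frequency at most $0.6\epsilon$.

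Apply Theorem 5(a) with $\eta=0.9\epsilon$ and $\kappa=1/3$. By Theorem 1, the probability that $G$ contains such a function is at most

$$8\exp(CQ\ln\rho-\epsilon m/40).$$

Since $\epsilon m=\rho Q$, this is at most $8e^{-\epsilon m/80}$ for large $\rho$. $\square$

## SAMPLE SIZES NECESSARY FOR VALID GENERALIZATION

In this section the inputs are standard Gaussian, and the nets are fully connected with one hidden layer of $k$ units. Thus $N=k+1$ and $W=k(n+2)+1$.

Let $\bar\Phi$ be the standard normal tail function. Take $t$ large and put $p=\bar\Phi(t)$, so that $t^2$ is asymptotic to $2\ln(1/p)$. For a unit vector $w$, the *cap* $A_w=\{x:w\cdot x>t\}$ has probability $p$. We need two estimates:

$$P(A_w\cap A_{w'})\le p\,e^{-t^2|w-w'|^2/8},\tag{6}$$

$$P(A_w\cap A_{w'})\le Cp^2\quad\text{if }|w\cdot w'|\le t^{-2}.\tag{7}$$

For (6), let $r=w\cdot w'$. On the intersection $(w+w')\cdot x>2t$, which has probability $\bar\Phi(t\sqrt{2/(1+r)})$. Now use $\bar\Phi(t')\le\bar\Phi(t)e^{-(t'^2-t^2)/2}$ for $t'\ge t$. For (7), splitting according to whether $w\cdot x>2t$ gives the bound $\bar\Phi(2t)+p\,\bar\Phi(t-2/t)\le Cp^2$.

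We also use the fact that a uniformly random unit vector in $r$ dimensions lies within distance $\vartheta$ of a given point with probability at most $(C\vartheta)^{r-1}$. Throughout, $\vartheta=t^{-1/2}$.

The first bound holds for every algorithm, whether or not it outputs a net.

**Theorem 7:** There are positive constants $c,\epsilon_0,k_0$ with the following property. Let $k_0\le k\le n/2$, $0<\epsilon\le\epsilon_0$ and $m\le c\frac W\epsilon\ln\ln N$. For every learning algorithm there is a target net with orthonormal hidden weights such that, given $m$ Gaussian examples labeled by the target, the algorithm has error greater than $\epsilon$ with probability at least $1/2$.

*Proof:* Put $k'=k-1$, $n'=n-1$ and $p=c_0/k'$, for a small constant $c_0$. By a *frame* we mean $k'$ orthonormal vectors in the span of the first $n'$ coordinates. Given two frames $(w_i)$ and $(w'_j)$, call $w_i$ *unmatched* if it is at distance at least $\vartheta$ from every $w'_j$.

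By Bessel's inequality, at most $t^4$ indices $j$ have $|w_i\cdot w'_j|>t^{-2}$. So for unmatched $w_i$, (6) and (7) give

$$\sum_jP(A_{w_i}\cap A_{w'_j})\le Ck'p^2+t^4pe^{-t/8}\le p/4 .$$

The other caps of its own frame cover a part of $A_{w_i}$ of probability at most $k'p^2\le p/4$. Hence, if at least half of the $w_i$ are unmatched, the unions of the caps of the two frames differ on a set of probability at least $c_0/4$.

Draw a frame at random, one vector at a time. Each vector is uniform on the sphere of a subspace of dimension at least $n'/2$. Against a fixed frame, fewer than half of the vectors are unmatched with probability at most

$$2^{k'}\big(k'(C\vartheta)^{n'/2-1}\big)^{k'/2}\le\vartheta^{n'k'/10},$$

provided $k$ is large. Choosing frames greedily, we obtain at least $\vartheta^{-n'k'/10}\ge\exp(cW\ln\ln N)$ frames whose unions of caps differ pairwise by at least $c_0/4$.

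Let the last hidden unit read only the $n$-th input and fire with probability $12\epsilon/c_0$. Let the output be $+1$ exactly when this unit and at least one other hidden unit fire. This is a threshold function of the hidden layer. The resulting targets differ pairwise with probability at least $3\epsilon$, so a hypothesis of error at most $\epsilon$ identifies the target.

Choose the target uniformly from this family. Labels are constant where the last unit does not fire, so the sample carries at most $12\epsilon m/c_0$ bits of information about the target. By Fano's inequality, the target is misidentified with probability at least $1/2$ if $c$ is small enough. $\square$

For a guarantee that covers every net loading the sample, $\epsilon$ also enters the double logarithm. We use the following form of Bousquet's inequality [bou02]. Take a finite class of functions $\phi\le1$, each of mean zero and variance at most $p$. Let $Z=\max_\phi\sum_{j\le m}\phi(x_j)$, where the $x_j$ are independent and identically distributed. Then for $s>0$,

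$$P\Big(Z\ge EZ+\sqrt{2s(mp+2EZ)}+s/3\Big)\le e^{-s}.\tag{8}$$

**Theorem 8:** There are positive constants $c,\epsilon_0$ with the following property. Let $n\ge\max(2k,4)$, $0<\epsilon\le\epsilon_0$ and $1\le m\le c\frac W\epsilon\ln\ln\frac N\epsilon$. There is a target net with orthonormal hidden weights such that, with probability at least $1/2$ over $m$ Gaussian examples labeled by it, some $(1/\sqrt2)$-conditioned net has training error at most $\epsilon/2$ and error greater than $\epsilon$.

*Proof:* Suppose first that $\epsilon\ge N^{-10}$. Then $N$ is large, and $\ln\ln(N/\epsilon)\le C\ln\ln N$. Apply Theorem 7 to an algorithm that returns a consistent net with orthonormal hidden weights.

Now let $\epsilon<N^{-10}$. Take a target that is identically $-1$, and put $p=2\epsilon/k$. Let $\mathcal V$ be a maximal $\vartheta$-separated set of unit vectors in the span of the last $n-k$ coordinates. Then $\ln|\mathcal V|\ge cn\ln t$. Put

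$$m_0=\Big\lfloor\frac{\ln|\mathcal V|}{2p}\Big\rfloor\ge c\frac W\epsilon\ln\ln\frac N\epsilon,\qquad\Lambda=m_0p .$$

Both $t$ and $\Lambda$ are large when $\epsilon_0$ is small. Draw $m_0$ inputs, of which the first $m$ form the sample.

Let $e_i$ be the $i$-th coordinate vector. Hidden unit $i$ will be one of the caps $A_w$ with $w=(e_i+v)/\sqrt2$ and $v\in\mathcal V$. By (6), two candidates for the same unit intersect with probability at most $p'=pe^{-t/16}$. Let $X$ count the candidates that contain none of the $m_0$ inputs. Then $EX=|\mathcal V|(1-p)^{m_0}\ge1$, and

$$\frac{EX^2}{(EX)^2}\le1+\Big(\frac{1-2p+p'}{(1-p)^2}\Big)^{m_0}\le1+e^{2m_0p'}.$$

So $P(X>0)>e^{-s}$, where $s=2\Lambda e^{-t/16}+1$.

Apply (8) to the functions $p-\mathbf 1_{A_w}$. Here $Z$ equals $\Lambda$ minus the smallest number of inputs in a candidate. We have shown that $P(Z=\Lambda)>e^{-s}$. Therefore

$$EZ\ge\Lambda-\sqrt{6s\Lambda}-s/3\ge0.9\Lambda .$$

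For each $i$, choose a candidate containing the fewest inputs, breaking ties in a fixed order. Let the net output $+1$ on the union of the $k$ chosen caps. The expected fraction of the $m_0$ inputs that it misclassifies is at most $kp/10=\epsilon/5$. By symmetry the same holds for the first $m$. Its training error is therefore at most $\epsilon/2$ with probability at least $3/5$.

The first $k$ coordinates of the weight vectors show that this net is $(1/\sqrt2)$-conditioned. They also show that distinct weight vectors are at distance at least $1$. For large $t$ we have $e^{-t^2/8}\le p^{1/5}\le2N^{-2}$. By (6), the error of the net is at least

$$kp-\tbinom k2p\,e^{-t^2/8}\ge2\epsilon\,(1-k/N^2)>\epsilon.\qquad\square$$

The bounds of the two sections now meet.

**Corollary 9:** Fix $0<\tau\le1/\sqrt2$. Consider $\tau$-conditioned nets with one hidden layer and standard Gaussian inputs. Let $\epsilon$ be below a suitable absolute constant, and let $n\ge\max(2k,\ln^2(N/\epsilon))$. Ask that, for every distribution of labels, with probability at least $3/4$ all such nets with training error at most $\epsilon/2$ have error at most $\epsilon$. The sample size necessary and sufficient for this is

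$$\Theta\Big(\frac W\epsilon\ln\ln\frac N\epsilon\Big),$$

with constants depending only on $\tau$. If also $\epsilon\ge N^{-10}$, this is the order of the sample size needed by the best algorithm to learn a target in the class.

*Proof:* Here $N\ln^2(N/\epsilon)\le2W$. The upper bounds follow from Theorem 6 with $d=\sigma=1$, and the lower bounds from Theorems 7 and 8. $\square$

## CONCLUSION

On noisy inputs of sufficiently high dimension, a well-conditioned net with one hidden layer obeys Widrow's rule up to a factor of order $\ln\ln(N/\epsilon)$, whichever algorithm loads the examples. For Gaussian inputs this factor is necessary.

The hypotheses are real restrictions. Theorem 6 does not cover noiseless discrete inputs, first layers wider than the input, deeper nets in which a hidden unit feeds several units, or sigmoid units. Its constant is very large, so it supports the form of Widrow's rule but not the numerical value. We do not know whether the term $\frac N\epsilon\ln^2\frac N\epsilon$ can be dropped, what the correct dependence on depth is, or whether the best algorithm needs only $O(\frac W\epsilon\ln\ln N)$ examples when $\epsilon$ is very small. The most useful extension would be to wide first layers, with a lower bound on the angles between weight vectors in place of the bound on the least singular value.

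## Footnotes

[1] The nets and sketches considered here are defined by finitely many polynomial inequalities in their inputs and real parameters, so they meet the usual measurability conditions.
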